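# PSD Models Learn Every Distribution with Small Dual Total Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive semi-definite (PSD) models are non-negative, admit exact sum and product rules, and attain optimal rates for smooth densities in fixed dimension. We study them when the dimension $d$ is large and the only thing known about the target is a bound $D\ge1$ on its dual total correlation. We prove that every such distribution on $\{1,\dots,b\}^d$ is within Hellinger distance $\varepsilon$ of a PSD model of size $(bd)^{O(D/\varepsilon^2)}$. The model can be learned from independent samples in the same time, even under misspecification. The order of the exponent is optimal among all estimators, efficient or not. Negative weights are essential: mixtures of product distributions can require $e^{\Omega(d)}$ components already for $D=O(\log d)$. Together with a converse, these results characterize, up to vanishing total variation, the distributions whose dual total correlation is $o(d)$.

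## 1 Introduction

A probability model is useful for inference when it can be marginalized and multiplied exactly, and when a small instance of it can be fitted to a large class of distributions. Rudi and Ciliberto [23] showed that the PSD models of Marteau-Ferey, Bach and Rudi [20] meet both requirements for a broad class of smooth densities. Their base points fill the domain, so the size of the model is exponential in the dimension $d$. This leaves open whether a tractable model can be concise and learnable on a comparably broad class when $d$ is large, which is where exact marginalization matters most.

In high dimension, guarantees usually assume a parametric target. Examples are finite mixtures of product distributions [13, 9] and of Gaussians [10, 11]; PSD fitting has recently been applied to the latter [25]. A nonparametric alternative is to bound Han's *dual total correlation* [15],

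$$\mathrm{DTC}(p)=H(X)-\sum_{s=1}^d H(X_s\mid X_{-s}),\qquad X\sim p. \tag{1}$$

It vanishes exactly on product distributions. It is bounded when the coordinates are independent given a latent variable carrying bounded information, and it is $o(d)$ for the mean-field Gibbs measures of nonlinear large deviations [8, 12, 3].

Austin [2] proved that a distribution with $\mathrm{DTC}=o(d)$ is a low-information mixture of distributions that are close to products in the transportation metric. That metric ignores changes to $o(d)$ coordinates, so it controls neither probabilities of events nor conditional distributions. Austin also points out that his description does not tell when such a mixture has small DTC. We know of no earlier approximation or learning theorem for this class in total variation.

We show that PSD models give both. For an alphabet of size $b$ and an integer $k\ge1$, let

$$\mathsf N_k=(b+bd/k)^k .$$

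We construct an estimator that uses $\mathsf N_k^{O(1)}$ samples and operations. For **every** distribution $p$, it returns with high probability a PSD model $\hat p$ such that

$$h(p,\hat p)\ \le\ \inf_q\Big\{2\,h(p,q)+\sqrt{\mathrm{DTC}(q)/k}\Big\}+e^{-k}. \tag{2}$$

Here $h$ is the Hellinger distance and $q$ ranges over all distributions.

| | Sum and product rules | Fixed $D\in\{20,24,\dots\}$ | $D=4\lceil\log d\rceil$ | $4\lceil\log d\rceil\le D=o(d)$ |
|---|---|---|---|---|
| **Mixtures of products** (Thm. 9) | ✓ | $\exp(\Omega(d^{1-16/D}))$ | $e^{\Omega(d)}$ | $e^{\Omega(d)}$ |
| **PSD models** (Thms. 4, 6) | ✓ | $d^{O(D)}$ | $d^{O(\log d)}$ | $e^{o(d)}$ |

*Table 1: Worst-case size needed to approximate a distribution on $\{\pm1\}^d$ with $\mathrm{DTC}\le D$ within total variation $1/40$. The last row also bounds the time needed to learn the model.*

**Contributions.** We prove:

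*i)* an approximation theorem in Hellinger distance for all distributions of small DTC, and a converse (Sec. 3.1);

*ii)* the learning guarantee (2), which is the main result (Sec. 3.2);

*iii)* a matching lower bound for all estimators, and an exponential lower bound for mixtures (Sec. 3.3);

*iv)* consequences for the mean-field regime, continuous densities and conditional inference (Sec. 4).

**Summary of the method.** We decompose $p$ into pieces whose *square roots* have low degree around suitable product distributions. Each of these products has non-negligible affinity with $p$. The estimator locates all products with this property, one coordinate at a time. At each step it fits a PSD model and uses the sum rule to read new candidates from the model's conditional distributions.

Several ingredients come from earlier work. Conditioning on a random set of coordinates is used in [2], and low-degree approximation as a route to learning goes back to [18]. The search over prefixes follows Goldreich and Levin [14]. Its closest relative is the algorithm of Bakshi et al. [5], which maintains a cover of the product states that overlap a quantum state and works in low-weight subspaces around them. That algorithm needs copies of the state, whereas we only have samples of $p$. Our substitute combines the Hellinger process [17, Ch. IV] with the robustness of maximum likelihood over convex models [21, 6].

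**Notation.** Let $\mathcal X=[b]^d$ with $b\ge2$, and give $\mathbb R^{\mathcal X}$ the Euclidean inner product. For non-negative $p,q$ put

$$h(p,q)=\|\sqrt p-\sqrt q\|,\qquad \alpha(p,q)=\langle\sqrt p,\sqrt q\rangle .$$

We call $\alpha$ the affinity. For probabilities, $h^2/2\le \mathrm{TV}\le h$. Entropy and mutual information are $H$ and $I$, with natural logarithms. We write $X_{-s}$ for all coordinates except the $s$-th, and $X_{<s}$ for the first $s-1$. The letter $C$ denotes absolute constants. Running times count real arithmetic operations, with square roots at unit cost and symmetric eigendecompositions at cubic cost.

## 2 PSD Models

A PSD model is a function $\phi(x)^\top A\,\phi(x)$ with $A\succeq0$ [20]. In place of the Gaussian features of [23], we use features adapted to product distributions.

A *centre* is a product distribution $c=c_1\otimes\dots\otimes c_d$. For each $s$, complete $e_{s,0}=\sqrt{c_s}$ to an orthonormal basis $e_{s,0},\dots,e_{s,b-1}$ of $\mathbb R^b$. The functions

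$$e_a(x)=\prod_{s=1}^d e_{s,a_s}(x_s),\qquad a\in\{0,\dots,b-1\}^d,$$

form an orthonormal basis of $\mathbb R^{\mathcal X}$. Let $|a|$ be the number of non-zero entries of $a$. Put $\phi_{c,L}=(e_a)_{|a|\le L}$, and let $V_{c,L}$ be the span of these functions. Equivalently, $V_{c,L}$ is spanned by the product functions whose $s$-th factor is a multiple of $\sqrt{c_s}$ for all but at most $L$ indices $s$. Its dimension is

$$m_L=\sum_{\ell\le L}\binom d\ell(b-1)^\ell\le b^L\binom{d+L}{L}\le\big(e(b+bd/L)\big)^L\qquad(L\ge1). \tag{3}$$

For a list $\mathcal C=(c^1,\dots,c^M)$ of centres and a block-diagonal matrix $A=\bigoplus_jA_j\succeq0$, define

$$f(x;A,\mathcal C,L)=\sum_{j=1}^M\phi_{c^j,L}(x)^\top A_j\,\phi_{c^j,L}(x). \tag{4}$$

From now on, "PSD model" means a function of the form (4). Its *order* is $L$ and its *size* is $m=Mm_L$. We write $f_A$ when $\mathcal C$ and $L$ are clear. By orthonormality, $\sum_xf_A(x)=\operatorname{tr}A$.

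**Remark 1 (Mixtures and negative weights).** Models of order $0$ are exactly the mixtures of product distributions. For $L\ge1$, (4) is a signed combination of product functions that remains non-negative. An example of order $1$ on $\{\pm1\}^d$ is $2^{-d}(x_1+\dots+x_d)^2/d$.

### 2.1 Operations with PSD models

The closure properties established in [23] for Gaussian features also hold here.

**Proposition 1 (Sum and product rules).** *Fixing or summing out a coordinate of a PSD model gives a PSD model of the same order and no larger size. The product of models of orders $L,L'$ and sizes $m,m'$ is a model of order $L+L'$ and size at most $mm'$. These operations, and exact sampling from a normalized model, take time polynomial in $b$, $d$ and the sizes.*

### 2.2 Changing the centre of a PSD model

The estimator will locate centres only roughly. We measure their discrepancy by

$$\rho(c,c')=\sum_{s=1}^d\big(1-\alpha(c_s,c'_s)^2\big).$$

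A poor centre can be compensated by a higher order, at a cost that does not depend on $d$.

**Lemma 2 (Change of centre).** *The function $\sqrt\rho$ satisfies the triangle inequality, and $\rho(c,c')\le2\log(1/\alpha(c,c'))$. For every $\psi\in V_{c,K}$,*

$$\operatorname{dist}(\psi,V_{c',L})^2\le 2^{-L}\,3^K\,e^{2\rho(c,c')}\,\|\psi\|^2 .$$

## 3 Representation power in high dimension

We first treat approximation, then learning, and finally optimality. All proofs are in the appendix.

### 3.1 Approximation properties

**Assumption 1.** The distribution $p$ satisfies $\mathrm{DTC}(p)\le D$.

For a density, DTC is defined as the supremum of (1) over finite quantizations of the coordinates [2]. The next proposition collects standard examples; for (a) and (b), compare [2, 3].

**Proposition 3 (Scope of Assumption 1).**

*(a) If the coordinates of $X$ are independent given $Z$, then $\mathrm{DTC}(p)\le I(X;Z)$.*

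*(b) Let $p\propto e^{v}$ on $\{\pm1\}^d$, and put $\partial_sv(x)=\frac12\big(v(x^{s\to1})-v(x^{s\to-1})\big)$. If the vectors $(\partial_sv(x))_s$ are covered by $r$ balls of $\ell_1$-radius $t$, then $\mathrm{DTC}(p)\le\log r+2t$.*

*(c) Passing the coordinates through independent channels does not increase DTC.*

*(d) A density on $(0,1)^d$ satisfies $\mathrm{DTC}(p)\le 2J(p)/\pi^2$, where $J(p)=\int\|\nabla\sqrt p\|^2$.*

If $p=\sum_jf_j^2$, then $J(p)\le\sum_j\int\|\nabla f_j\|^2$. So (d) covers the densities considered in [23] with smoothness at least one. The other examples involve no smoothness or positivity.

**Theorem 4 (Concise approximation).** *For every distribution $p$ on $[b]^d$ and every integer $k\ge1$, there is a normalized PSD model $f$ of order $O(k)$, with $e^{O(k)}$ centres and size at most $\mathsf N_k^{C}$, such that*

$$h(p,f)\le\sqrt{\mathrm{DTC}(p)/k}+e^{-k}.$$

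Conversely, a small model always has small DTC.

**Theorem 5 (Converse).** *Every normalized PSD model of size $m$ satisfies $\mathrm{DTC}\le4\log m$.*

### 3.2 Learning a distribution with PSD models

Once the centres are known, the log-likelihood is concave in $A$. The difficulty is to find the centres, each of which has $d(b-1)$ parameters. Given $k$ and a failure probability $\delta$, set

$$\gamma=e^{-72k},\qquad L=4000k,\qquad \lambda=\frac{e^{-2k}}{12},\qquad M=\Big\lceil\frac{16}{\gamma^2}\log\frac{4d}{\gamma^2\delta}\Big\rceil. \tag{5}$$

The routine $\mathrm{Fit}(\mathcal C)$ runs projected stochastic gradient ascent on the log-likelihood of $f(\cdot\,;A,\mathcal C,L)$, over trace-one matrices $A\succeq(\lambda/m)\mathrm{Id}$. It returns the model given by the average iterate. Its step size and sample size are specified in Lemma C.1, which we apply with failure probability $\delta/(2d+2)$.

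> **Algorithm 1 (Learning a PSD model).** Every step uses fresh samples of $p$.
>
> Let $\mathcal C_0$ consist of the empty product. For $t=1,\dots,d$:
>
> 1. Append a uniform factor to each member of $\mathcal C_{t-1}$, obtaining a list $\mathcal C'_t$ of centres on $[b]^t$.
> 2. Compute $\hat p_t=\mathrm{Fit}(\mathcal C'_t)$ from the first $t$ coordinates of the samples.
> 3. Draw $M$ samples. For each sample $x$, use the sum rule to form the centre $\bigotimes_{s\le t}\hat p_t(X_s=\cdot\mid X_{<s}=x_{<s})$.
> 4. Let $\mathcal C_t$ consist of these $M$ centres and the uniform distribution.
>
> Return $\hat p=\mathrm{Fit}(\mathcal C_d)$.

**Theorem 6 (Learning).** *Let $k\ge1$ be an integer and $\delta\in(0,1/2]$. Algorithm 1 uses at most $(\mathsf N_k\log(2/\delta))^{C}$ samples and operations. For every distribution $p$ on $[b]^d$, it returns a strictly positive, normalized PSD model $\hat p$ such that, with probability at least $1-\delta$,*

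$$h(p,\hat p)\le\inf_q\Big\{2\,h(p,q)+\sqrt{\mathrm{DTC}(q)/k}\Big\}+e^{-k}.$$

Under Assumption 1 with $D\ge1$, the choice $k=\lceil4D/\varepsilon^2\rceil$ gives error at most $\varepsilon$ in time $(bd)^{O(D/\varepsilon^2)}$, for fixed $\delta$. The guarantee for a given $k$ holds for all $D$ at once. Errors do not accumulate over the $d$ rounds, because Step 3 restores the same accuracy of the centres in each round.

### 3.3 Optimality and the role of negative weights

**Theorem 7 (Lower bound for all estimators).** *Let $1\le k<d$ be an integer, $0<D\le4k$, and $1\le n\le\mathsf N_k^{1/4}/100$. For every possibly randomized estimator $\hat p$ based on $n$ samples, there is a distribution $p$ with $\mathrm{DTC}(p)\le D$ such that*

$$\Pr\Big[\mathrm{TV}(p,\hat p)>\tfrac1{40}\sqrt{D/k}\Big]>\tfrac12 .$$

Let $\varepsilon^*(n)$ be the infimum of the errors that can be guaranteed with probability $1/2$ from $n$ samples, uniformly under Assumption 1.

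**Corollary 8 (Minimax rate).** *There is an absolute constant $C_0$ such that, for $D\ge1$ and $(bd)^{C_0}\le n\le e^{\sqrt d}$,*

$$\varepsilon^*(n)\asymp\min\Big\{1,\sqrt{\frac{D\log(bd)}{\log n}}\Big\}$$

*in both Hellinger distance and total variation, with absolute implied constants. PSD models attain this rate in time polynomial in $n$.*

Theorems 4 and 6 cannot be obtained by first approximating $p$ with a mixture.

**Theorem 9 (Mixtures are not concise).** *There is an absolute constant $d_0$ such that, for all integers $d\ge d_0$ and $k\ge1$, some distribution $p$ on $\{\pm1\}^d$ with $\mathrm{DTC}(p)\le4k$ has the following property. Every mixture of product distributions within total variation $1/40$ of $p$ has at least*

$$\frac{\exp(d^{1-4/k}/4)}{300\,d^2}$$

*components. For $k=\lceil\log d\rceil$ this is $e^{\Omega(d)}$.*

Separations between squared and non-negative representations are known in quantum sampling [1] and for probabilistic circuits [19]. Theorem 9 places such a separation inside Assumption 1. In particular, Austin's approximation by small mixtures of products has no analogue in total variation.

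## 4 Applications

### 4.1 PSD models and the mean-field regime

Theorems 4 and 5 together give a two-sided structure theorem.

**Corollary 10.** *Fix $b$, and let $p_d$ be a distribution on $[b]^d$ for each $d$. The following are equivalent.*

*(i) There are distributions $q_d$ with $\mathrm{TV}(p_d,q_d)\to0$ and $\mathrm{DTC}(q_d)=o(d)$.*

*(ii) There are normalized PSD models $f_d$ of size $e^{o(d)}$ with $\mathrm{TV}(p_d,f_d)\to0$.*

*When they hold, Algorithm 1 with a suitable $k=o(d)$ finds such models in time $e^{o(d)}$, with probability tending to one.*

By Proposition 3(b), this applies to every Gibbs measure whose gradients are covered by $e^{o(d)}$ balls of $\ell_1$-radius $o(d)$. The potential can be unknown and of arbitrary form.

### 4.2 PSD models for continuous densities

Divide each coordinate of $(0,1)^d$ into $b$ equal intervals and run Algorithm 1 on the quantized samples. The output defines a PSD density with piecewise constant features.

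**Corollary 11.** *Let $p$ be a density on $(0,1)^d$ with $\mathrm{DTC}(p)\le D$ and $J(p)\le J$, where $D\ge1$. For $\varepsilon\in(0,1)$, a PSD density within Hellinger distance $\varepsilon$ of $p$ can be learned with probability $0.99$ in time $(d(2+J)/\varepsilon)^{O(D/\varepsilon^2)}$.*

For fixed $D$ and $\varepsilon$ this is polynomial in $d$, even if $J$ grows polynomially with $d$.

### 4.3 Conditional inference

For every $S\subseteq[d]$, the conditional $\hat p(\cdot\mid x_S)$ is a PSD model that can be computed exactly. Moreover,

$$\mathbb E_{X\sim p}\,\mathrm{TV}\big(p(\cdot\mid X_S),\hat p(\cdot\mid X_S)\big)\le2\,\mathrm{TV}(p,\hat p).$$

Indeed, the left side is the distance from $p$ to $p(x_S)\hat p(x_{S^c}\mid x_S)$, and the latter is within $\mathrm{TV}(p,\hat p)$ of $\hat p$. One run of Algorithm 1 therefore handles all $2^d$ choices of observed coordinates.

## 5 Discussion

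Dual total correlation plays in high dimension the role that smoothness plays in [23]. It bounds the size of an approximating PSD model and determines the minimax rate. PSD models attain that rate efficiently while keeping exact sum and product rules, and mixtures of products can need exponentially many components on the same class.

**Future directions.** *i)* The constants in (5) are large, so Algorithm 1 is a complexity result rather than a practical method. The sharp constant in Corollary 8 is open. *ii)* Our centres are product distributions. Centres that factor over a graph could accommodate strong local dependence, for which DTC is typically of order $d$. *iii)* It would be useful to know which stronger information conditions give rates polynomial in $n$.

---

# Appendix

- Appendix A states the external results we use and some information identities.
- Appendix B proves Lemma 2 and Theorems 4 and 5.
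- Appendix C proves Theorem 6.
- Appendix D proves Theorems 7 and 9.
- Appendix E proves Propositions 1 and 3 and the corollaries.

## A Notation and known results

Besides elementary information theory and Hoeffding's inequality, we use four published facts.

**(F1)** If $G$ is a standard Gaussian vector and $F$ is $\sigma$-Lipschitz, then $\Pr[F(G)-\mathbb EF(G)\ge t]\le e^{-t^2/(2\sigma^2)}$ [7, Thm. 5.6].

**(F2)** If $W_1,\dots,W_n$ are martingale differences in a Hilbert space and $\|W_i\|\le a$, then $\Pr[\|\sum_iW_i\|\ge t]\le2e^{-t^2/(2na^2)}$ [22, Thm. 3.5].

**(F3)** Let $W$ be finite-valued and let $v_W\in\mathbb R^b$ be unit vectors. If $\Pr[Y=y\mid W]=v_W(y)^2$, then $I(W;Y)\le-\operatorname{tr}(\Sigma\log\Sigma)$, where $\Sigma=\mathbb E\,v_Wv_W^\top$ [16]. By concavity, this is at most the entropy of the diagonal of $\Sigma$ in any orthonormal basis.

**(F4)** For the uniform probability on a cube of side $a$, in any dimension, $\operatorname{Var}(g)\le(a/\pi)^2\,\mathbb E\|\nabla g\|^2$ and $\mathbb E[g^2\log(g^2/\mathbb Eg^2)]\le2(a/\pi)^2\,\mathbb E\|\nabla g\|^2$ [4, Chs. 4 and 5].

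For a centre $c$, let $P_s=\sqrt{c_s}\sqrt{c_s}^{\top}$, acting on the $s$-th coordinate. The *degree operator* $\Lambda_c=\sum_s(\mathrm{Id}-P_s)$ satisfies $\Lambda_ce_a=|a|e_a$. Hence, for $K\ge1$,

$$\operatorname{dist}(\psi,V_{c,K})^2\le\langle\psi,\Lambda_c\psi\rangle/K. \tag{6}$$

By the chain rule, for every ordering of the coordinates,

$$\mathrm{DTC}(p)=\sum_s\big[H(X_s\mid X_{<s})-H(X_s\mid X_{-s})\big]=\sum_sI(X_s;X_{>s}\mid X_{<s}). \tag{7}$$

Since conditioning reduces entropy, (1) gives, for every random variable $Z$,

$$\mathrm{DTC}(p)\le I(X;Z)+\mathbb E\,\mathrm{DTC}\big(p(\cdot\mid Z)\big). \tag{8}$$

**Lemma A.1.** *Let $X\sim\nu$, let $c$ be the product of the marginals of $\nu$, and put $\Gamma(\nu)=\sum_sI(X_s;X_{-s})$. Then*

$$\mathrm{KL}(\nu\|c)+\mathrm{DTC}(\nu)=\Gamma(\nu),\qquad\langle\sqrt\nu,\Lambda_c\sqrt\nu\rangle\le\Gamma(\nu).$$

*Proof.* For the identity, sum $I(X_s;X_{-s})=I(X_s;X_{<s})+I(X_s;X_{>s}\mid X_{<s})$ over $s$.

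For two probabilities, $1-\alpha^2\le-2\log\alpha\le\mathrm{KL}$, the last step by Jensen's inequality. Therefore

$$\langle\sqrt\nu,(\mathrm{Id}-P_s)\sqrt\nu\rangle=\mathbb E\big[1-\alpha(\nu(\cdot\mid X_{-s}),c_s)^2\big]\le I(X_s;X_{-s}).$$

Summing over $s$ proves the inequality. ∎

## B Approximation by PSD models

### B.1 Proof of Lemma 2

Let $P_s,P'_s$ be the $b\times b$ projections associated with $c,c'$, and let $\rho_s=1-\alpha(c_s,c'_s)^2$. Then $\rho_s=\frac12\|P_s-P'_s\|_F^2$, which gives the triangle inequality for $\sqrt\rho$. The bound on $\rho$ follows from $1-t\le\log(1/t)$ and $\alpha(c,c')=\prod_s\alpha(c_s,c'_s)$.

The operator norm of $(\mathrm{Id}-P'_s)P_s$ is $\sqrt{\rho_s}$. Hence, for $v\in\mathbb R^b$,

$$\|(\mathrm{Id}-P'_s)v\|\le\|(\mathrm{Id}-P_s)v\|+\sqrt{\rho_s}\,\|v\|.$$

Squaring gives $\mathrm{Id}-P'_s\preceq2(\mathrm{Id}-P_s)+2\rho_s\mathrm{Id}$, and so

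$$\mathrm{Id}+(\mathrm{Id}-P'_s)\preceq e^{2\rho_s}\big(\mathrm{Id}+2(\mathrm{Id}-P_s)\big).$$

Tensor products preserve the order on positive semi-definite matrices. Thus $2^{\Lambda_{c'}}\preceq e^{2\rho(c,c')}3^{\Lambda_c}$. For $\psi\in V_{c,K}$ we conclude that

$$2^L\operatorname{dist}(\psi,V_{c',L})^2\le\langle\psi,2^{\Lambda_{c'}}\psi\rangle\le e^{2\rho(c,c')}3^K\|\psi\|^2 .\qquad∎$$

### B.2 Decomposition into pieces of low degree

**Lemma B.1.** *Let $X\sim q$ and $D=\mathrm{DTC}(q)$. There is a finite-valued random variable $Z$ such that*

$$I(X;Z)\le2D,\qquad\sum_sI(X_s;X_{-s}\mid Z)\le4D.$$

*Proof.* For $U\subseteq[d]\setminus\{s\}$, put $\Delta_s(U)=H(X_s\mid X_U)-H(X_s\mid X_{-s})$. This is non-negative and non-increasing in $U$.

**Step 1. Choosing a partition.** Let $(S,T)$ be any partition of $[d]$. Apply (7) with the elements of $S$ ordered first. The term of $s\in S$ in (7) is at least $\Delta_s(S\setminus s)$, and also at least $I(X_s;X_T\mid X_{<s})$. Therefore

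$$\sum_{s\in S}\Delta_s(S\setminus s)\le D,\qquad I(X_S;X_T)\le D. \tag{9}$$

The same holds with $S$ and $T$ exchanged.

If $S$ is uniformly random, then $S\setminus s$ is independent of the event $s\in S$, which has probability $1/2$. Hence

$$\mathbb E\sum_{s\in T}\Delta_s(S)=\mathbb E\sum_{s\in S}\Delta_s(S\setminus s)\le D.$$

By symmetry, we can fix a partition such that

$$\sum_{s\in T}\Delta_s(S)+\sum_{s\in S}\Delta_s(T)\le2D. \tag{10}$$

**Step 2. Resampling each half from the other.** Given $X$, draw independently $Y_S$ from the conditional law of $X_S$ given $X_T$, and $Y_T$ from the conditional law of $X_T$ given $X_S$. Put $Z=(Y_S,Y_T)$. Both $(Y_S,X_T)$ and $(X_S,Y_T)$ have law $q$. Conditional independence and (9) give

$$I(X;Z)\le I(X;Y_S)+I(X;Y_T)=2I(X_S;X_T)\le2D.$$

**Step 3. Bounding the remaining dependence.** Let $s\in T$. First,

$$H(X_s\mid Z)\le H(X_s\mid Y_S)=H(X_s\mid X_S).$$

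Next, the law of $Y_T$ given $(X,Y_S)$ depends only on $X_S$, which is part of $X_{-s}$. Thus

$$H(X_s\mid X_{-s},Z)=H(X_s\mid X_{-s})-I(X_s;Y_S\mid X_{-s}).$$

Finally, $H(Y_S\mid X)=H(Y_S\mid X_T)$, and so

$$I(X_s;Y_S\mid X_{-s})\le H(Y_S\mid X_{T\setminus s})-H(Y_S\mid X_T)=I(X_s;X_S\mid X_{T\setminus s})=\Delta_s(T\setminus s).$$

These three relations give $I(X_s;X_{-s}\mid Z)\le\Delta_s(S)+\Delta_s(T\setminus s)$. The symmetric bound holds for $s\in S$. Sum over $s$ and use (9) and (10). ∎

### B.3 Covers

Keep the parameters (5), and put $K=64k$ and $R=2\log(96/\gamma^2)\le298k$. Using $L\log2\ge2772k$, $K\log 3\le71k$ and $128e\le e^6$, we obtain

$$2e^{K+1}\gamma\le\frac{e^{-2k}}{64},\qquad2^{-L}3^Ke^{8R}\le\frac{e^{-2k}}{64},\qquad2^{-L}e^{2R+2}\le\frac{\gamma^2}4. \tag{11}$$

Call a centre $c$ *heavy* for $p$ if $\alpha(c,p)\ge\gamma$. A non-empty list $\mathcal C$ *covers* $p$ if every heavy $c$ satisfies $\rho(c,c')\le4R$ for some $c'\in\mathcal C$. The next lemma is the usual Johnson bound.

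**Lemma B.2.** *There is a set $\mathcal N$ of at most $2/\gamma^2$ heavy centres such that every heavy $c$ satisfies $\rho(c,c')\le R$ for some $c'\in\mathcal N$.*

*Proof.* Suppose $c^1,\dots,c^r$ are heavy and their pairwise affinities are less than $\gamma^2/2$. By Cauchy–Schwarz,

$$r^2\gamma^2\le\Big\|\sum_j\sqrt{c^j}\Big\|^2\le r+r^2\gamma^2/2,$$

so $r\le2/\gamma^2$. Take a maximal such family. Every heavy centre has affinity at least $\gamma^2/2$ with one of its members. By Lemma 2, their discrepancy is at most $2\log(2/\gamma^2)\le R$. ∎

**Proposition B.3.** *Suppose $\mathcal C$ covers $p$. For every distribution $q$, there is a model $g=f(\cdot\,;B,\mathcal C,L)$ with $\operatorname{tr}B\le1$ such that*

$$h(p,g)\le h(p,q)+\tfrac12\sqrt{\mathrm{DTC}(q)/k}+\tfrac14e^{-k}.$$

*Proof.* Let $D=\mathrm{DTC}(q)$, and take $(X,Z)$ from Lemma B.1. Write $q=\sum_zw_z\nu_z$, where $\nu_z$ is the law of $X$ given $Z=z$. Let $c^z$ be the product of the marginals of $\nu_z$. We have $\sum_zw_z\Gamma(\nu_z)\le4D$.

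**Step 1. A likelihood ratio bound.** On the support of $(X,Z)$, define

$$\ell(x,z)=\log\frac{\nu_z(x)}{\sqrt{c^z(x)\,q(x)}} .$$

By Lemmas A.1 and B.1,

$$\mathbb E\ell=\tfrac12\sum_zw_z\mathrm{KL}(\nu_z\|c^z)+\tfrac12I(X;Z)\le3D,\qquad\mathbb Ee^{-\ell}\le\sum_zw_z\alpha(c^z,q)\le1.$$

So the non-negative variable $\ell-1+e^{-\ell}$ has mean at most $3D$. Markov's inequality gives $\Pr[\ell>K+1]\le3D/K$.

**Step 2. Removing the pieces whose centre is not heavy.** Split $q=q_1+q_2+q_3$ as follows. The function $q_1$ collects the terms $w_z\nu_z(x)$ for which $c^z$ is heavy for $p$. Among the other terms, $q_2$ collects those with $\ell(x,z)\le K+1$, and $q_3$ collects the rest. By Step 1, $q_3$ has mass at most $3D/K$. Also,

$$\sum_{x:\,q(x)>0}\sqrt{\frac{p(x)}{q(x)}}\;q_2(x)\le e^{K+1}\sum_{z:\ c^z\text{ not heavy}}w_z\,\alpha(c^z,p)\le e^{K+1}\gamma .$$

On the support of $q$ we have $\sqrt{q-q_2}\ge(q-q_2)/\sqrt q$. Expanding the square therefore gives

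$$h(p,q-q_2)^2\le h(p,q)^2+2e^{K+1}\gamma .$$

Moreover, $h(q-q_2,q_1)^2\le\sum_xq_3(x)$. With (11), we obtain

$$h(p,q_1)\le h(p,q)+\sqrt{3D/K}+e^{-k}/8. \tag{12}$$

**Step 3. Projecting the remaining pieces.** For each $z$ with $c^z$ heavy, choose $c'\in\mathcal C$ with $\rho(c^z,c')\le4R$. Let $\psi_z$ be the orthogonal projection of $\sqrt{\nu_z}$ onto $V_{c',L}$.

By (6) and Lemma A.1, projecting $\sqrt{\nu_z}$ onto $V_{c^z,K}$ moves it by at most $\sqrt{\Gamma(\nu_z)/K}$. By Lemma 2 and (11), the resulting vector is within $e^{-k}/8$ of $V_{c',L}$. Hence

$$\|\sqrt{\nu_z}-\psi_z\|\le\sqrt{\Gamma(\nu_z)/K}+e^{-k}/8 .$$

Put $g=\sum_zw_z\psi_z^2$, summing over these $z$. It has the form (4), and its mass is at most $1$. Apply the triangle inequality in $\ell^2(w)$, first at each $x$ and then to the last display:

$$h(q_1,g)\le\Big(\sum_zw_z\|\sqrt{\nu_z}-\psi_z\|^2\Big)^{1/2}\le\sqrt{4D/K}+e^{-k}/8 .$$

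Add (12), and use $\sqrt3+2\le4$ and $K=64k$. ∎

### B.4 Proof of Theorem 4

The set $\mathcal N$ of Lemma B.2, together with the uniform centre, covers $p$. Proposition B.3 with $q=p$ gives a model $g$ with $h(p,g)\le\frac12\sqrt{\mathrm{DTC}(p)/k}+\frac14e^{-k}$. Normalizing $g$ at most doubles this distance, because $1-\|\sqrt g\|\le h(p,g)$. If $g=0$, then $h(p,g)=1$ and any normalized model satisfies the doubled bound.

There are at most $2e^{144k}+1$ centres. Since $\mathsf N_k\ge2^k$, (3) bounds the size by $\mathsf N_k^C$. ∎

### B.5 Proof of Theorem 5

We may assume $L\le d$. Diagonalizing the blocks of $A$ writes the model as a mixture of at most $m$ distributions $\psi^2$, where each $\psi$ is a unit vector in some $V_{c,L}$. By (8), it suffices to show that $\mathrm{DTC}(\psi^2)\le3\log m_L$. This is clear for $L=0$, so let $L\ge1$.

Let $X\sim\psi^2$ and $t_s=\langle\psi,(\mathrm{Id}-P_s)\psi\rangle$. Then $\sum_st_s\le L$. Apply (F3) with $W=X_{-s}$ and $v_W=\psi(\cdot,W)/\|\psi(\cdot,W)\|$. In the basis $(e_{s,i})_i$, the first diagonal entry of $\Sigma$ is $1-t_s$. Thus

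$$I(X_s;X_{-s})\le-(1-t_s)\log(1-t_s)+t_s\log\frac{b-1}{t_s}\le t_s\log\frac{e(b-1)}{t_s}.$$

The right side is concave and increasing on $[0,1]$. By Lemma A.1,

$$\mathrm{DTC}(\psi^2)\le L+L\log\frac{(b-1)d}{L}.$$

Since $m_L\ge2^L$ and $m_L\ge((b-1)d/L)^L$, this is at most $3\log m_L$. ∎

## C Learning a PSD model from samples

### C.1 Fitting the coefficients

We need the first-order optimality condition of maximum likelihood. It follows from the regret bound for online gradient ascent [24], whose short proof we include.

Fix a list $\mathcal C$ containing the uniform centre, and let $m$ be the size of its models of order $L$. Put $\Psi(x)=\bigoplus_j\phi_{c^j,L}(x)\phi_{c^j,L}(x)^\top$. Then $f_A(x)=\langle A,\Psi(x)\rangle$ and $\operatorname{tr}\Psi(x)>0$.

Let $\mathcal A$ be the convex set of block-diagonal matrices $A\succeq(\lambda/m)\mathrm{Id}$ of trace one, and let $U=m/\lambda$. Given samples $x^1,\dots,x^n$, start from $A^1=\mathrm{Id}/m$ and set

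$$G^i=\frac{\Psi(x^i)}{f_{A^i}(x^i)},\qquad A^{i+1}=\operatorname{Proj}_{\mathcal A}\big(A^i+\eta\,G^i\big),\qquad\eta=\frac1{U\sqrt n}.$$

The projection is in Frobenius norm. It is computed by diagonalizing the blocks and projecting the eigenvalues onto a simplex. The output of $\mathrm{Fit}(\mathcal C)$ is $\hat p=\frac1n\sum_{i\le n}f_{A^i}$, which is a strictly positive, normalized PSD model.

**Lemma C.1.** *Let $\delta'\in(0,1)$ and $n=\lceil25m^2\lambda^{-4}\log(2/\delta')\rceil$, and let the samples be drawn independently from any distribution $p$. With probability at least $1-\delta'$, every block-diagonal $B\succeq0$ satisfies*

$$\sum_xp(x)\frac{f_B(x)}{\hat p(x)}\le(1+3\lambda)\operatorname{tr}B. \tag{13}$$

*Proof.* For $A\in\mathcal A$ we have $f_A(x)\ge\operatorname{tr}\Psi(x)/U$, so $\|G^i\|_F\le U$. Also $\langle G^i,A^i\rangle=1$. For $B\in\mathcal A$,

$$\|A^{i+1}-B\|_F^2\le\|A^i-B\|_F^2-2\eta\big(\langle G^i,B\rangle-1\big)+\eta^2U^2 .$$

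Summing and using $\|A^1-B\|_F^2\le2$ gives $\frac1n\sum_i\langle G^i,B\rangle\le1+3U/(2\sqrt n)$.

The conditional mean of $G^i$ given the earlier samples is $\bar G^i=\sum_xp(x)\Psi(x)/f_{A^i}(x)$. By (F2), with probability at least $1-\delta'$,

$$\Big\|\sum_i(G^i-\bar G^i)\Big\|_F\le U\sqrt{8n\log(2/\delta')}.$$

On this event, convexity of $t\mapsto1/t$ and $\|B\|_F\le1$ give, for all $B\in\mathcal A$,

$$\sum_xp(x)\frac{f_B(x)}{\hat p(x)}\le\frac1n\sum_i\langle\bar G^i,B\rangle\le1+5U\sqrt{\frac{\log(2/\delta')}n}\le1+\lambda .$$

For an arbitrary block-diagonal $B\succeq0$ of trace one, apply this to $(1-\lambda)B+(\lambda/m)\mathrm{Id}$. The resulting bound is $(1+\lambda)/(1-\lambda)\le1+3\lambda$. The general case follows by homogeneity. ∎

**Lemma C.2.** *If (13) holds, then $h(p,\hat p)\le2h(p,g)+\sqrt{3\lambda}$ for every model $g=f_B$ with $\operatorname{tr}B\le1$.*

*Proof.* Put $v=\sqrt{pg}$. It lies pointwise between $p$ and $g$, so $h(p,v)\le h(p,g)$. By (13),

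$$h(v,\hat p)^2\le\sum_x\frac{(v-\hat p)^2}{\hat p}=\sum_x\frac{pg}{\hat p}-2\alpha(p,g)+1\le h(p,g)^2+3\lambda .$$

The triangle inequality concludes the proof. ∎

### C.2 Reading a centre from a sample

The following lemma does not require $\hat p$ to be close to $p$.

**Lemma C.3.** *Let $p$ and $\hat p>0$ be distributions on $[b]^t$, and let $c$ be a centre with $\alpha(c,p)\ge\gamma$. Suppose that some function $\psi$ satisfies*

$$\|\psi-\sqrt c\|\le\gamma/2,\qquad\sum_x p\,\psi^2/\hat p\le2.$$

*Put $\hat c(x)=\bigotimes_{s\le t}\hat p(X_s=\cdot\mid x_{<s})$. Then*

$$\Pr_{X\sim p}\big[\rho(c,\hat c(X))\le R\big]\ge\gamma^2/16 .$$

*Proof.* Let $\beta(x)=\alpha(c,\hat c(x))>0$. We have

$$\frac{\sqrt{c(x)\hat p(x)}}{\beta(x)}=\prod_{s\le t}\frac{\sqrt{c_s(x_s)\,\hat p(x_s\mid x_{<s})}}{\sum_y\sqrt{c_s(y)\,\hat p(y\mid x_{<s})}} .$$

The right side is a product of transition probabilities, so it sums to $1$ over $x$. Hence the set $E=\{\beta\le\gamma^2/96\}$ satisfies $\sum_E\sqrt{c\hat p}\le\gamma^2/96$.

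Let $F=\{p>(12/\gamma)^2\hat p\}$. The second hypothesis gives $\sum_F\psi^2\le2(\gamma/12)^2$. By Cauchy–Schwarz and the first hypothesis,

$$\sum_F\sqrt{cp}\le\|\sqrt c\,\mathbf 1_F\|\le\frac\gamma2+\frac{\sqrt2\,\gamma}{12}\le\frac{5\gamma}8 .$$

Outside $F$ we have

$$\sum_{E\setminus F}\sqrt{cp}\le\frac{12}\gamma\sum_E\sqrt{c\hat p}\le\frac\gamma8 .$$

Since $\alpha(c,p)\ge\gamma$, it follows that $\sum_{E^c}\sqrt{cp}\ge\gamma/4$. Cauchy–Schwarz gives $p(E^c)\ge\gamma^2/16$. For $x\in E^c$, Lemma 2 gives $\rho(c,\hat c(x))\le2\log(96/\gamma^2)=R$. ∎

### C.3 Proof of Theorem 6

**Step 1. The final list covers $p$.** Fix the set $\mathcal N$ of Lemma B.2. It depends on $p$ but not on the samples. Write $c_{\le t}$ and $p_{\le t}$ for marginals on the first $t$ coordinates. Consider the statement

$$(\mathrm I_t)\qquad\text{for each }c\in\mathcal N\text{ there is }c'\in\mathcal C_t\text{ with }\rho(c_{\le t},c')\le R .$$

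It holds for $t=0$. Suppose that $(\mathrm I_{t-1})$ holds and that the fit in round $t$ satisfies (13) for $p_{\le t}$. Fix $c\in\mathcal N$.

One coordinate contributes at most $1$ to $\rho$, so some $c'\in\mathcal C'_t$ has $\rho(c_{\le t},c')\le R+1$. Let $\psi$ be the projection of $\sqrt{c_{\le t}}\in V_{c_{\le t},0}$ onto $V_{c',L}$. Lemma 2 and (11) give $\|\psi-\sqrt{c_{\le t}}\|\le\gamma/2$.

The function $\psi^2$ is a model on $\mathcal C'_t$ of mass at most $1$. So (13) gives $\sum p_{\le t}\psi^2/\hat p_t\le2$. By Cauchy–Schwarz, $\alpha(c_{\le t},p_{\le t})\ge\alpha(c,p)\ge\gamma$. Thus Lemma C.3 applies to each of the $M$ fresh samples. The conditional probability that $(\mathrm I_t)$ fails is at most

$$\frac2{\gamma^2}\,e^{-M\gamma^2/16}\le\frac\delta{2d}.$$

Every list passed to Fit contains the uniform centre. By Lemma C.1, each of the $d+1$ fits fails with conditional probability at most $\delta/(2d+2)$. Hence, with probability at least $1-\delta$, all fits satisfy (13) and $(\mathrm I_d)$ holds. On this event, Lemma B.2 and the triangle inequality for $\sqrt\rho$ show that $\mathcal C_d$ covers $p$.

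**Step 2. The error.** On the same event, let $q$ be any distribution, and take $g$ from Proposition B.3. Since $\sqrt{3\lambda}=e^{-k}/2$, Lemma C.2 gives

$$h(p,\hat p)\le2h(p,q)+\sqrt{\mathrm{DTC}(q)/k}+e^{-k}.$$

**Step 3. The cost.** Each model has size at most $(M+1)m_L$. The numbers $b$, $d$ and $2^k$ are at most $\mathsf N_k$. By (3) and (5), the quantities $m_L$, $M$ and $1/\lambda$ are polynomial in $\mathsf N_k\log(2/\delta)$. So is the number of iterations in Lemma C.1. Each iteration and each conditional distribution takes time polynomial in the size, $b$ and $d$, the latter by Proposition 1. ∎

## D Lower bounds

Identify two letters of the last coordinate with $\pm1$, and let $u$ be uniform on $[b]^{d-1}$. For $g:[b]^{d-1}\to\mathbb R$ and $0<\tau\le1/2$, define

$$p_g(x,y)=\tfrac12u(x)\big(1+\tau y\sin g(x)\big),\qquad y\in\{\pm1\}.$$

Say that $g$ has degree at most $k$ if it is a sum of functions of at most $k$ coordinates. Equivalently, $g\sqrt u\in V_{u,k}$.

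**Lemma D.1.** *If $g$ has degree at most $k$, then $\mathrm{DTC}(p_g)\le2\tau^2k\,\mathbb E_ug^2$.*

*Proof.* Let $F=1+\tau y\sin g\ge1/2$. Take expectations under $p_0$, and write $\mathbb E_s$ and $\operatorname{Var}_s$ for the mean and variance in coordinate $s$. For $s<d$, the variable $X_s$ is uniform under $p_g$. Using $\log t\le t-1$ and the fact that $\sin$ is $1$-Lipschitz,

$$I(X_s;X_{-s})=\mathbb E\Big[F\log\frac F{\mathbb E_sF}\Big]\le\mathbb E\,\frac{\operatorname{Var}_sF}{\mathbb E_sF}\le2\tau^2\,\mathbb E\operatorname{Var}_sg .$$

The last term of (7) is zero, so $\mathrm{DTC}(p_g)\le\sum_{s<d}I(X_s;X_{-s})$. Finally,

$$\sum_{s<d}\mathbb E\operatorname{Var}_sg=\langle g\sqrt u,\Lambda_u(g\sqrt u)\rangle\le k\,\mathbb E_ug^2 .\qquad∎$$

In both proofs below, $g$ is random and each $g(x)$ is a standard Gaussian. Consequently,

$$\Pr[\mathbb E_ug^2\le8]\ge7/8,\qquad\mathbb E\sin^2g(x)=\tfrac12(1-e^{-2})>0.432. \tag{14}$$

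### D.1 Proof of Theorem 7

**Step 1. A random target.** Use the centre $u$ on $[b]^{d-1}$, and put $\chi_a=e_a/\sqrt u$ for $|a|\le k$. Let $Q$ be the number of these functions. They are orthonormal in $L^2(u)$. Since $\sum_{i\ge1}b\,e_{s,i}(x_s)^2=b-1$, we have $\sum_a\chi_a(x)^2=Q$ for every $x$.

Also $Q\ge b^k$ and $Q\ge((d-1)/k)^k$. As $k+d\le3(d-1)$,

$$\mathsf N_k\le b^k\,3^k\big((d-1)/k\big)^k\le Q^4 .$$

Hence $Q\ge100n$.

Let $g=Q^{-1/2}\sum_aG_a\chi_a$ with independent standard Gaussians $G_a$, and set $\tau=\frac14\sqrt{D/k}\le\frac12$. By Lemma D.1 and (14), $\mathrm{DTC}(p_g)\le D$ with probability at least $7/8$.

**Step 2. A fixed guess is rarely accurate.** Fix a distribution $r$, and put $v(x)=(r(x,1)-r(x,-1))/(\tau u(x))$. Then

$$2\,\mathrm{TV}(p_g,r)\ge\tau\,\Phi(G),\qquad\Phi(G)=\mathbb E_u|\sin g-v| .$$

The function $\Phi$ is $Q^{-1/2}$-Lipschitz. Each $\sin g(x)$ is symmetric, so $\mathbb E|\sin g(x)-v(x)|\ge\mathbb E|\sin g(x)|>0.43$. Applying (F1) to $-\Phi$ gives

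$$\Pr\big[\mathrm{TV}(p_g,r)\le\tau/10\big]\le\Pr[\Phi\le0.2]\le e^{-0.23^2Q/2}\le e^{-Q/40}.$$

**Step 3. Change of measure.** Pointwise, $p_g^{\otimes n}\le(1+\tau)^np_0^{\otimes n}$. When the samples come from $p_0$, the estimator is independent of $g$. Therefore the probability of $\mathrm{TV}(p_g,\hat p)\le\tau/10$ under samples from $p_g$, averaged over $g$, is at most

$$e^{n/2-Q/40}\le e^{-Q/50}\le e^{-2}.$$

If this probability were at least $1/2$ for every target with $\mathrm{DTC}\le D$, the average would be at least $7/16>e^{-2}$. Since $\tau/10=\frac1{40}\sqrt{D/k}$, the theorem follows. ∎

### D.2 Proof of Theorem 9

Take $b=2$, $\tau=1/2$ and $d'=d-1$, so that $p_0$ is uniform on $\{\pm1\}^d$. Let

$$g(x)=\big\langle G,(x/\sqrt{d'})^{\otimes k}\big\rangle ,$$

where $G$ has independent standard Gaussian entries. Put

$$T(x,y)=y\sin g(x),\qquad t=d^{-2/k},\qquad\Theta=\frac{e^{d't^2/2}}{2d^2}.$$

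**Step 1. Spread-out products do not correlate with $T$.** Let $\mathcal P$ be the set of product distributions whose marginal probabilities are multiples of $1/(200d)$. It has $(200d+1)^d$ elements, and every product distribution is within $\ell_1$ distance $0.01$ of one of them.

For $\nu\in\mathcal P$, let $\nu'=\min(\nu,\Theta p_0)$ and $W_\nu(G)=\sum\nu'T$. This function is odd in $G$, so it has mean zero. The $x$-marginal $\bar\nu$ of $\nu'$ has mass at most $1$ and satisfies $\bar\nu\le\Theta u$. By Hoeffding's inequality,

$$\|\nabla W_\nu\|^2\le\sum_{x,x'}\bar\nu(x)\bar\nu(x')\Big|\frac{x\cdot x'}{d'}\Big|^k\le t^k+2\Theta e^{-d't^2/2}=\frac2{d^2}.$$

By (F1), the probability that $W_\nu>0.02$ for some $\nu\in\mathcal P$ is at most $(200d+1)^de^{-d^2/10^4}$. This is below $0.1$ for $d\ge d_0$.

**Step 2. Choosing the target.** The variable $\mathbb E_u\sin^2g$ lies in $[0,1]$ and has mean above $0.432$. It is therefore at least $0.2$ with probability at least $0.29$. Since $0.29>1/8+0.1$, we can fix $g$ such that

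$$\mathbb E_ug^2\le8,\qquad\mathbb E_u\sin^2g\ge0.2,\qquad W_\nu\le0.02\ \text{ for all }\nu\in\mathcal P .$$

Let $p=p_g$. Lemma D.1 gives $\mathrm{DTC}(p)\le4k$, and $\sum pT=\frac12\mathbb E_u\sin^2g\ge0.1$.

**Step 3. Excluding small mixtures.** Suppose a mixture with at most $\Theta/150$ components is within $\ell_1$ distance $0.05$ of $p$. Round its components to $\mathcal P$, and delete those of weight below $3/(2\Theta)$. Each operation costs at most $0.01$. We obtain $r=\sum_jw_j\nu_j$ with $\|p-r\|_1\le0.07$.

Let $r'=\sum_jw_j\nu'_j$. At any point where $\nu'_j<\nu_j$ for some $j$,

$$r\ge r'\ge w_j\Theta p_0\ge\tfrac32p_0\ge p .$$

At all other points $r'=r$. Hence $\|p-r'\|_1\le0.07$. But $|T|\le1$ and $\sum(p-r')T\ge0.1-0.02=0.08$, a contradiction.

The number of components therefore exceeds $\Theta/150\ge\exp(d^{1-4/k}/4)/(300d^2)$. ∎

## E Operations and remaining proofs

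**Proof of Proposition 1.** Fix $x_s=y$. Each feature becomes $e_{s,a_s}(y)$ times a feature of order at most $L$ in the remaining coordinates. Thus $\phi_{c,L}(x_{-s},y)=E_y^\top\phi_{c_{-s},L}(x_{-s})$ for an explicit matrix $E_y$. Partial evaluation replaces the corresponding block $A_j$ by $E_yA_jE_y^\top$, and marginalization replaces it by $\sum_yE_yA_jE_y^\top$. These operations give all conditional distributions, and hence sampling coordinate by coordinate.

For centres $c,c'$, let $c''_s\propto c_sc'_s$, with $c''_s$ arbitrary if $c_sc'_s$ vanishes identically. The description of $V_{c,L}$ by product functions shows that $V_{c,L}\cdot V_{c',L'}\subseteq V_{c'',L+L'}$. Hence $\phi_{c,L}\otimes\phi_{c',L'}=E^\top\phi_{c'',L+L'}$, where each entry of $E$ is a product of $d$ inner products in $\mathbb R^b$. The block of the product model for this pair of centres is $E(A_j\otimes A'_{j'})E^\top$.

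Finally, $m_{L+L'}\le m_Lm_{L'}$, because each index of weight at most $L+L'$ is a sum of two indices with disjoint supports and weights at most $L$ and $L'$. ∎

**Proof of Proposition 3.** (a) This follows from (8).

(b) By (1) and Jensen's inequality,

$$\mathrm{DTC}(p)=\mathbb E\log\frac{\prod_sp(X_s\mid X_{-s})}{p(X)}\le\log\sum_x\prod_sp(x_s\mid x_{-s}).$$

We have $p(x_s\mid x_{-s})=\sigma_{\partial_sv(x)}(x_s)$, where $\sigma_\theta(y)=e^{\theta y}/(2\cosh\theta)$. The function $\theta\mapsto\log\sigma_\theta(y)$ is $2$-Lipschitz. If $\theta^1,\dots,\theta^r$ are the centres of the balls, then $\prod_sp(x_s\mid x_{-s})\le e^{2t}\sum_j\prod_s\sigma_{\theta^j_s}(x_s)$. The sum over $x$ is at most $re^{2t}$.

(c) A channel applied to the last coordinate cannot increase any term of (7), by data processing. Any coordinate can be ordered last.

(d) By Lemma A.1 and data processing, the DTC of every quantization is at most

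$$\sum_sI(X_s;X_{-s})\le\sum_s\mathbb E\,\mathrm{KL}\big(p(\cdot\mid X_{-s})\,\|\,\mathrm{Unif}(0,1)\big).$$

Applying the second inequality of (F4) to $\sqrt p$ along each coordinate line bounds this by $2J(p)/\pi^2$. ∎

**Proof of Corollary 8.** We have $\mathsf N_k\le(bd)^{2k}$. For $C_0$ large enough, Theorem 6 with $\delta=1/2$ and $k=\lfloor\log n/(C_0\log(bd))\rfloor\ge1$ uses at most $n$ samples and operations. Its error is at most $\min\{\sqrt2,2\sqrt{D/k}\}$, since $e^{-k}\le k^{-1/2}$ and $D\ge1$.

For the lower bound, take $k=\lceil12\log(100n)/\log(bd)\rceil$, which is $O(\log n/\log(bd))$. The range of $n$ forces $d$ to be large when $C_0$ is, so $k\le d^{2/3}<d$. Then $\mathsf N_k\ge(bd)^{k/3}\ge(100n)^4$. Apply Theorem 7 with $\min\{D,4k\}$ in place of $D$. Since $\mathrm{TV}\le h$, both bounds hold in both distances. ∎

**Proof of Corollary 10.** Theorem 5 shows that (ii) implies (i). Assume (i), and choose integers $k\to\infty$ with $k=o(d)$ and $\mathrm{DTC}(q_d)/k\to0$. Then $\log\mathsf N_k=k\log(b+bd/k)=o(d)$ and $h(p_d,q_d)\to0$. Theorem 6 with $\delta=1/(2d)$ gives both (ii) and the learning statement. ∎

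**Proof of Corollary 11.** Let $\Pi$ denote averaging over the cells of side $1/b$, and let $\bar p=\Pi p$. Norms and inner products here are those of $L^2((0,1)^d)$. Jensen's inequality gives $\sqrt{\bar p}\ge\Pi\sqrt p$. By the first inequality of (F4),

$$\langle\sqrt p,\sqrt{\bar p}\rangle\ge\|\Pi\sqrt p\|^2\ge1-\frac J{\pi^2b^2}.$$

Thus $h(p,\bar p)\le\sqrt J/(2b)\le\varepsilon/2$ for $b=2+\lceil\sqrt J/\varepsilon\rceil$.

The quantized distribution has DTC at most $D$. Theorem 6 with $k=\lceil16D/\varepsilon^2\rceil$ and $\delta=0.01$ learns it within $\varepsilon/2$. Spreading the mass of each cell uniformly preserves Hellinger distances, and the triangle inequality concludes the proof. ∎
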